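# Random Codes Are Optimal to All Orders Among Equal-Energy Codes for the Gaussian Channel Above the Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an arbitrary code on the unit sphere of $\mathbb R^n$, an equipartition property is established which bounds the distribution of the largest information density among its codewords. In geometric terms, congruent caps with radius in a fixed compact subinterval of $(0,\pi/2)$ and bounded total measure $\lambda$ leave uncovered at least $e^{-\lambda}-n^{-K}$ of the sphere, for every fixed $K$ and all large $n$. As an application, consider equal-energy codes for the Gaussian channel under the average error criterion. It is shown that the minimum error probability equals that of random spherical coding up to a factor $1+O(n^{-K})$, for every $K$ and uniformly over compact sets of rates above the critical rate. This covers constant, polynomially small, sub-exponentially small and exponentially small error probabilities. In particular, at fixed error probability the logarithm of the largest equal-energy code size has a complete expansion in powers of $n^{-1/2}$, and every term is that of random coding.

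## I. Introduction

Consider the additive white Gaussian noise channel with unit noise variance, and codes of block length $n$ whose codewords all have energy $nP$. Let $\epsilon^*(n,M)$ be the smallest average error probability of such a code with $M$ codewords, and let $M^*(n,\epsilon)$ be the largest size for which it is at most $\epsilon$. Define $\epsilon_{\rm rc}(n,M)$ and $M_{\rm rc}(n,\epsilon)$ in the same way from the average over codes with independent, uniformly distributed codewords. All logarithms are natural.

Yang and Meng [1] introduced non-asymptotic equipartition properties (NEP), which bound the distribution of the information density of an IID source. From them they derived the tradeoff between rate and error probability in fixed rate source coding, over the range from constant to exponentially small error. In [2] they sought a Taylor-type expansion of the best channel coding rate and determined its first two terms.

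The information density of the transmitted codeword is not enough to continue such an expansion indefinitely. One also needs the largest information density among the competing codewords, whose distribution depends on the code.

The known bounds reflect this difficulty. Above the critical rate, Shannon's cone-packing and random coding bounds [3] differ by a constant factor. At fixed $\epsilon$, three terms of $\ln M^*$ are known [4], [5], while the constant term is only bracketed [6]; the discrete case is similar [7]. Taricco [8] shows that random spherical codes fall short of the cone-packing bound by Euler's constant $\gamma_E$ nats. He also reports a draft that lowers this bound by $0.0529$ nats.

In this paper, we establish an equipartition property for the competing codewords of an arbitrary spherical code, with an error smaller than any power of $n$. It gives, for every $K$,
$$\epsilon^*(n,M)=\epsilon_{\rm rc}(n,M)\,\bigl(1+O(n^{-K})\bigr) \tag{1.1}$$
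uniformly over compact sets of rates above the critical rate. It therefore determines the constant term of $\ln M^*(n,\epsilon)$ and all later terms.

The underlying geometric question is how much of a sphere can be covered by caps of total measure one. It goes back to Erdős, Few and Rogers [9]. Hoehner and Kur [10] obtained the limit $1-1/e$ for antipodal families with $M\to\infty$ and $\ln M=o(\sqrt n)$. We treat arbitrary families with $\ln M$ of order $n$.

The proof compares the code with a Poisson process through Palm measures, as in the Stein–Chen method [11]. Positively correlated codewords can only enlarge the uncovered set, which is the principle behind Slepian's inequality [12]. The nearly uncorrelated codewords give a term of no definite sign, which we cancel to any order by matching moments, as in Richardson extrapolation. The remaining errors are small multiples of one quantity that measures how far the code is from random. That same quantity is then shown to enlarge the uncovered set by more than the errors.

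Section II states and proves the equipartition property. Section III applies it to channel coding.

## II. NEP With Respect to a Spherical Code

A *code* is a list $\mathcal C$ of $M$ points on the unit sphere $S^{n-1}$, with repetitions allowed. Let $\sigma$ be the uniform probability measure, and let $a(\theta)$ be the measure of a cap of angular radius $\theta$. Define
$$\lambda(\theta)=Ma(\theta),\qquad U(\theta)=\sigma\{y:\angle(\alpha,y)>\theta\ \text{for all }\alpha\in\mathcal C\},\qquad \Delta(\theta)=U(\theta)-e^{-\lambda(\theta)} .$$

**Theorem 1 (NEP for spherical codes).** *Fix $0<\theta_0<\theta_1<\pi/2$, $A\ge3$ and $K>0$. For all sufficiently large $n$, the following hold for every code and every $\theta\in[\theta_0,\theta_1]$ with $\lambda(\theta)\le A$.*

*(a) $U(\theta)\ge e^{-\lambda(\theta)}-n^{-K}$.*

*(b) If $\theta'\ge\theta$ and $\lambda(\theta')\le\lambda(\theta)\ln^2n$, then $\Delta(\theta')\ge-n^{-1/100}\Delta(\theta)-n^{-K}$.*

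**Remark 1.** Call $-\ln a(\angle(\alpha,y))$ the information density of $\alpha$ at $y$. Part (a) compares its maximum over the code, minus $\ln M$, with a Gumbel variable. It is sharp, because a random code has $\mathbf EU=(1-\lambda/M)^M\le e^{-\lambda}$. Part (b) says that a deficit at a larger radius must be accompanied by a much greater surplus at radius $\theta$.

Part (a) is the case $\theta'=\theta$ of (b), so the rest of this section proves (b).

### A. Depth and profiles

Constants $c,C>0$ depend only on $\theta_0,\theta_1,A,K$, and $\mathcal L$ denotes any quantity bounded by a constant power of $\ln n$. A term is *negligible* if it is $O(n^{-K})$, and $a\preceq b$ means that $a\le b$ up to a negligible term. Negligible terms will be multiplied by factors whose product is at most $n$. This is harmless, since $K$ is arbitrary.

Set
$$\delta=\tfrac1{20},\qquad T_0=\ln^2n,\qquad T_1=n^{\delta},\qquad T_2=n^{5\delta},\qquad r=n^{-4\delta}.$$
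Fix an even integer $m\ge K/\delta$. The letter $\xi$ denotes any quantity of the form $\mathcal Ln^{-\delta}$. Write $\lambda=\lambda(\theta)$ and $\ell=\lambda(\theta')/\lambda\in[1,\ln^2n]$.

The *depth* of a codeword $\alpha$ at $y$ is
$$z_\alpha(y)=n(\cos\theta-\langle\alpha,y\rangle).$$
Under $\sigma$ it has a log-concave density $p$. The number $\kappa=(\ln p)'(0)$ lies between positive constants, and $p(z)=p(0)e^{\kappa z+O(z^2/n)}$ for $|z|\le\sqrt n$. The caps of radii $\theta$ and $\theta'$ are $\{z\le0\}$ and $\{z\le\zeta\}$, where $0\le\zeta\le C\ln\ln n$. Fix $z_*=O(\ln\ln n)$, independent of $\theta'$, with $z_*\ge\zeta+2$.

For a function $f\ge0$ of the depth, called a *profile*, define
$$\mu_f(dx)=Mf(x)p(x)\,dx,\qquad [H]_f=\int\sum_{\alpha\in\mathcal C}f(z_\alpha(y))\,H(\alpha,y)\,\sigma(dy).$$
Events inside brackets stand for their indicators. We write $[H]_{\le t}$ when $f=\mathbf 1\{z\le t\}$.

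Let
$$g_0(z)=a_0\exp\Bigl(-\kappa z-\tfrac\kappa2\sqrt{T_0^2+(z-T_0)^2}\Bigr),$$
normalized so that $\mu_{g_0}$ has mass $\lambda$. Then $g_0(z)\ge e^{-C(T_0+|z|)}$, and $(\ln g_0)^{(k)}=O(1/T_0)$ for $k\ge2$.

For $T_1\le s\le(m+1)T_2$, define $\phi$ by $n\cos\theta\,(1-\cos\phi)=s$. Let $g_s(z_\alpha(y))$ be the average of $g_0(z_\alpha(y'))$ over the points $y'$ at angle $\phi$ from $y$. Abbreviate $\mu_{g_s}$ and $[H]_{g_s}$ to $\mu_s$ and $[H]_s$, and put
$$\Lambda_s(y)=\sum_\alpha g_s(z_\alpha(y)),\qquad \Omega=\int e^{-\Lambda_0}d\sigma-e^{-\lambda},\qquad \omega(t)=\min\{(t-\lambda)^2,|t-\lambda|\}.$$
The *window* of $\mu_s$ is $I_0=[T_0/2,3T_0/2]$ for $s=0$, and $I_s=[s-s^{2/3},s+s^{2/3}]$ otherwise.

**Lemma 1.** *Let $s=0$ or $T_1\le s\le(m+1)T_2$.*

*(a) The measure $\mu_s$ has mass $\lambda$. The fraction outside $I_s$ decays faster than any power of $n$, and the fraction outside $[-\sqrt n/2,\sqrt n/2]$ is $O(e^{-c\sqrt n})$.*

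*(b) $-C\le(\ln g_s)'\le-c$ and $|g_s^{(k)}|\le C_kg_s$.*

*(c) $\int\omega(\Lambda_s)\,d\sigma\le C\Omega$. Consequently, for every measurable set $B$ and every constant $L_1\ge2A$,*
$$\sigma\{\Lambda_s>2A\}\le C\Omega,\qquad [y\in B]_s\le2A\sigma(B)+C\Omega,\qquad [\min(\Lambda_0,L_1)]_s=\lambda^2+O(\Omega). \tag{2.1}$$

*Proof.* For $s=0$, parts (a) and (b) follow from the formula for $g_0$ and the log-concavity of $p$.

A random jump through the angle $\phi$ sends $u=\langle\alpha,y\rangle$ to $u'=u\cos\phi+\sqrt{1-u^2}\,W\sin\phi$, where $W$ has density proportional to $(1-w^2)^{(n-4)/2}$. The jump is reversible, so $\mu_s$ is the image of $\mu_0$ under it. It adds to the depth $s(1+O(|z|/n))$ and a centered sub-Gaussian term of scale $O(\sqrt s)$. This proves (a).

Regard $g_0$ as a function $h$ of $u$, so that $h'\asymp nh$ and $|h^{(k)}|\le C_kn^kh$. Integration by parts in $W$ gives
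$$\frac d{du}\mathbf Eh(u')=\cos\phi\;\mathbf Eh'(u')-\frac{u\sin^2\phi}{n-2}\,\mathbf E\bigl[(1-W^2)h''(u')\bigr].$$
The first term is of order $n\mathbf Eh(u')$, and the second is $O(s)\mathbf Eh(u')$. The same integration by parts, with weights $(1-W^2)^j$, shows that each further derivative costs a factor $O(n)$. This proves (b).

The convex function $e^{-t}-e^{-\lambda}+e^{-\lambda}(t-\lambda)$ is comparable to $\omega(t)$ for $t\ge0$. Since $\Lambda_s$ is an average of $\Lambda_0$, Jensen's inequality gives the first claim of (c). The first two bounds in (2.1) follow at once.

For the last one, expand $\Lambda_s\min(\Lambda_0,L_1)$ about $(\lambda,\lambda)$. The linear terms integrate to $O(\Omega)$, and the product term is at most $C\omega(\Lambda_s)+C\omega(\Lambda_0)$ in absolute value. ∎

### B. Rays

A *ray* consists of a codeword $\alpha$ and a unit vector $e\perp\alpha$. Let $y(x)$ be the point of the half great circle from $\alpha$ through $e$ at which $z_\alpha=x$. For a uniformly random ray, polar coordinates give
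$$[H]_f=\mathbf E\int H(\alpha,y(x))\,\mu_f(dx). \tag{2.2}$$
Write $z_\beta(x)=z_\beta(y(x))$ and $c_{\alpha\beta}(y)=\langle\alpha,\beta\rangle-\langle\alpha,y\rangle\langle\beta,y\rangle$. For $|x|\le(m+2)T_2$, direct differentiation gives
$$z_\beta'(x)=\frac{c_{\alpha\beta}(y(x))}{1-\langle\alpha,y(x)\rangle^2},\qquad z_\beta^{(k)}(x)=O(n^{1-k})\quad(k\ge2). \tag{2.3}$$

Let $\rho_{\alpha\beta}=\langle\alpha,\beta\rangle-\cos^2\theta$. Call $\alpha$ and $\beta$ *partners*, written $\alpha\sim\beta$, if $\rho_{\alpha\beta}>r$. In particular $\alpha\sim\alpha$.

If $|z_\beta(0)|\le\sqrt n$, then $z'_\beta=\rho_{\alpha\beta}/\sin^2\theta+O(n^{-1/2})$. Such a $\beta$ is called *positive* on the ray if $\rho_{\alpha\beta}>r$, and *weak* if $|\rho_{\alpha\beta}|\le r$. All other codewords are *stray*. Positive codewords become deeper as $x$ increases, and weak ones move at speed $O(r)$.

Let $w=\mathbf 1\{z\le T_0\}+\sum_{j=0}^mg_{jT_1}$. A ray is *exceptional* if
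$$\sum_{\beta\ \text{stray}}w(z_\beta(x))>n^{-K}\quad\text{for some }|x|\le2mT_1,$$
and *regular* otherwise. It is *light* if $\Lambda_{T_2}(y(x))\le n^K$ for some $|x|\le T_0$.

**Lemma 2.** *$\lambda\Pr\{\text{exceptional}\}\preceq C\Omega$, and $\lambda\Pr\{\text{exceptional and light}\}$ is negligible.*

*Proof.* Let $B$ be the set of $y$ at which
$$\sum_\beta w(z_\beta)\ge e^{c_0n^\delta}\qquad\text{or}\qquad\sum_{\beta:\,|z_\beta|>\sqrt n/2}w(z_\beta)\ge e^{-C_0T_2}.$$
Markov's inequality and Lemma 1(a) give $\sigma(B)\le e^{-cn^\delta}$.

For suitable $c_0,C_0$, an exceptional ray has $y(x')\in B$ for all $x'\in I_{T_2}$. Indeed, a stray codeword with $|z_\beta(0)|\le\sqrt n$ loses depth at least $crT_2=cn^\delta$ between $x$ and $x'$. Any other stray codeword moves by only $O(T_2)$. In both cases Lemma 1(b) applies. The first claim now follows from (2.1) and (2.2).

Fix $y$. Let $\mathcal A$ be the set of $\alpha$ with $z_\alpha(y)\in I_{T_2}$ whose ray through $y$ is light. Let $\alpha\in\mathcal A$ and $c_{\alpha\beta}(y)\ge-1/T_2$. By (2.3), moving from $y$ to the point that makes the ray light increases $z_\beta$ by at most $C$. Hence these $\beta$ have total $g_{T_2}$-weight at most $Cn^K$ at $y$.

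Repeatedly choose an element of $\mathcal A$ and remove all such $\beta$. The chosen codewords project onto $y^\perp$ as vectors of norm at most one, with pairwise inner products below $-1/T_2$. The squared norm of their sum is nonnegative, so there are at most $T_2+1$ of them. Thus $\mathcal A$ has weight at most $Cn^KT_2$. Integrating this bound over $B$ proves the second claim. ∎

Define
$$S_s(\alpha,y)=\sum_{\beta\sim\alpha}g_s(z_\beta(y)),\qquad P_t(\alpha,y)=\#\{\beta\sim\alpha:\ \beta\ne\alpha,\ z_\beta(y)\le t\}.$$
We use the following monotonicity repeatedly.

**(M)** On a regular ray, for $|x|\le2mT_1$, the count $P_t$ is nonincreasing in $x$ when $t\le T_0$. Each $S_{jT_1}$ with $0\le j\le m$ is nonincreasing up to an error $n^{-K}$.

The *defect* of the code is
$$D=\Omega+[\chi]_{\le z_*},\qquad \chi=\min\Bigl\{1,\ P_{z_*}+\sum_{j=0}^mS_{jT_1}\Bigr\}.$$
Let $\mu$ be a positive measure on $[\zeta-1,2mT_1]$ of mass $\|\mu\|\le\mathcal L\lambda$. Comparing with $x\in[\zeta-2,\zeta-1]$ through (M), and using Lemma 2, we get
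$$\mathbf E\int\chi\,d\mu\preceq C\,\frac{\|\mu\|}{\lambda}\,D. \tag{2.4}$$

### C. Partners at large depth

**Lemma 3.** *$[\min(1,S_0)]_0\preceq C\Omega$.*

*Proof.* For $0\le j\le m$, let $\mu^j$ be $\mu_{jT_2}$ restricted to its window and rescaled to mass $\lambda$. After division of the depth by $T_2$, the measure $\mu^j/\lambda$ converges to the point mass at $j$. Hence there are coefficients $b_j=(-1)^j\binom mj+o(1)$, with $b_0=1$, such that $\nu=\sum_jb_j\mu^j$ annihilates all polynomials of degree less than $m$.

For a constant $L_1$ to be chosen, put
$$H=\int\min\{\Lambda_0(y(x)),L_1\}\,\nu(dx).$$
Since $\sum_jb_j=0$, (2.1) gives $|\mathbf EH|\preceq C\Omega$.

Call a ray *tame* if $\Lambda_0(y(x))\le8A$ on $[T_2/2,(m+\frac12)T_2]$. By (2.3), each term of $\Lambda_0$ on this interval is at most twice the sum of its values at any $x_-\in I_{T_2/4}$ and $x_+\in I_{(m+1)T_2}$. So a ray that is not tame has $\Lambda_0>2A$ throughout one of these two windows. By (2.1), $\lambda\Pr\{\text{not tame}\}\preceq C\Omega$.

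On a tame ray, let $G_\beta(x)=g_0(z_\beta(x))$ and $R_\beta=z'_\beta(0)$. For a large constant $b$, divide the codewords into three classes:
$$\text{I}:\ |R_\beta|\le b/T_2,\qquad\text{II}:\ R_\beta>b/T_2,\qquad\text{III}:\ R_\beta<-b/T_2.$$
Comparison with $x=T_2/2$ shows that classes I and III have bounded total weight on $I_0$. Take $L_1$ to exceed this bound by $8A$. On $I_0$ we then have
$$\min(\Lambda_0,L_1)\ge\Lambda^{\rm I}+\Lambda^{\rm III}+\min(\Lambda^{\rm II},8A),$$
where superscripts restrict the sum to a class. On the other windows the truncation is inactive. We bound the three contributions to $H$ separately.

*Class II.* On the windows with $j\ge1$, its weight is at most $e^{-cb}\Lambda^{\rm II}(T_2/2)$. Moreover $\Lambda^{\rm II}(T_2/2)\le\min(\Lambda^{\rm II}(x),8A)$ for $x\in I_0$. For large $b$, this class therefore contributes at least $\frac12\int\min(\Lambda^{\rm II},8A)\,d\mu^0$.

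*Class III.* On the windows with $j<m$, $G_\beta$ is at most $e^{-cb}$ times its minimum on the last window. As $b_m=1+o(1)$, we have $\int G_\beta\,d\nu\ge0$.

*Class I.* Taylor's formula gives
$$\int G_\beta\,d\nu=\int G_\beta^{(m)}(t)\,k(t)\,dt,\qquad k(t)=\int\frac{(x-t)_+^{m-1}}{(m-1)!}\,\nu(dx).$$
As a function of $t/T_2$, the kernel $k/(\lambda T_2^{m-1})$ converges uniformly to the B-spline of order $m$, which is nonnegative and has integral one.

Suppose $|R_\beta|\ge n^{-\delta}/T_2$. Then (2.3) and the bounds on $\ln g_0$ give $(\ln G_\beta)'\asymp-R_\beta$ and $(\ln G_\beta)^{(i)}=o(|R_\beta|^i)$ for $i\ge2$. Since $m$ is even, $G_\beta^{(m)}$ is positive and varies by a bounded factor. Thus $\int G_\beta\,d\nu\ge0$.

For the remaining codewords of class I, $|G_\beta^{(m)}|\le C(n^{-\delta}/T_2)^mG_\beta$. Their total contribution is negligible.

Every positive codeword is in class II. Therefore $\frac12\int\min(1,S_0)\,d\mu^0\preceq H$ on tame regular rays, and $0\preceq H$ on all tame rays. Since $|H|\le C\lambda$ always, taking expectations and using Lemma 2 finishes the proof. ∎

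### D. Smoothing the caps

Let $\eta_i=n^{-i\delta}$. For $1\le i\le m$ put
$$\bar F_i(z)=\frac1{1+e^{(z-\zeta)/\eta_i}},\qquad F_i=\bar F_i+q_i .$$
The correction $q_i$ is chosen so that $\mu_{F_i}$ has the same moments of order less than $m$ as $\mu_{\mathbf 1\{z\le\zeta\}}$. Specifically,
$$q_i(z)=\frac{p(\zeta)}{p(z)}\sum_{k<m}d_k\,\varphi_k\Bigl(\frac{z-\zeta}{\eta_{i-1}}\Bigr),$$
where the $\varphi_k$ are fixed smooth functions supported in $[-1,-\frac12]$ and dual to the monomials. The required coefficients satisfy $d_k=O(n^{-\delta})$. Hence $|F_i-\bar F_i|\le Cn^{-\delta}\bar F_i$.

Let $F$ be $F_1$, or a convex combination of $F_i$ and $F_{i-1}$ with $i\ge2$. Let $\eta$ be $\eta_1$ or $\eta_i$ respectively. Then
$$0\le F\le\tfrac43,\qquad|F^{(k)}|\le C_k\eta^{-k}F,\qquad F\le2\cdot\mathbf 1\{z\le\zeta+1\}+n^{-K}g_0 .$$
For $0\le\tau\le1$ we have $|1-\tau F|\le e^{-\tau F/2}$. The product rule and (2.3) now give, on every ray,
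$$\Bigl|\frac{d^k}{dx^k}\prod_{\beta\ \text{weak}}\bigl(1-\tau F(z_\beta(x))\bigr)\Bigr|\le C_k(r/\eta)^k. \tag{2.5}$$
The bound is uniform in the number of factors because $(1+t)^ke^{-t/2}$ is bounded, where $t=\tau\sum F(z_\beta)$. For the same reason, replacing $F_1$ by $\bar F_1$ in any product of factors $1-\tau F_1(z_\beta)$ changes it by
$$O\Bigl(n^{-\delta}\min\bigl\{1,\textstyle\sum\bar F_1(z_\beta)\bigr\}\Bigr). \tag{2.6}$$

**Lemma 4.** *$\bigl|U(\theta')-\int\prod_\beta(1-F_1(z_\beta))\,d\sigma\bigr|\preceq\xi D$.*

*Proof.* With $F_m$ in place of $F_1$, the difference is at most $M\int|F_m-\mathbf 1\{z\le\zeta\}|\,p\,dz=O(\ell\eta_m)$, which is negligible. It remains to compare $F_i$ with $F_{i-1}$ for $2\le i\le m$.

Interpolate linearly between them and differentiate. By (2.2), the derivative is
$$-\mathbf E\int\prod_{\beta\ne\alpha}\bigl(1-F(z_\beta(x))\bigr)\,\nu(dx),\qquad\nu=\mu_{F_i}-\mu_{F_{i-1}} .$$
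The measure $\nu$ annihilates polynomials of degree less than $m$ and has total variation at most $\xi\lambda$. Apart from super-polynomially small tails, it lies in $|x-\zeta|\le\eta_{i-2}$.

If only the weak factors are kept, Taylor's formula and (2.5) bound the integral by $C(r\eta_{i-2}/\eta_i)^m$ plus the tails. This is negligible. On a regular ray, restoring the other factors changes the integrand by $O(\chi+n^{-K})$, which costs $\xi D$ by (2.4). Exceptional rays cost $\xi\Omega$ by Lemma 2. ∎

### E. Interpolation

From now on $F=F_1$ and $\bar F=\bar F_1$. Choose $c_1,\dots,c_m$ so that
$$\nu=\ell\mu_0+\ell\sum_{j=1}^mc_j\mu_{jT_1}-\mu_F$$
annihilates polynomials of degree less than $m$. After scaling by $T_1$, this linear system converges to a Vandermonde system. Its right side is $O(T_0/T_1)$ and vanishes in degree zero. Hence $c_j=O(T_0/T_1)$ and $\sum_jc_j=0$.

Let $\psi$ be a fixed smooth function with $\psi(t)=t$ for $t\le2A$ and $\psi$ constant for $t\ge3A$. Define
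$$J=\ell\sum_{j=1}^mc_j\psi(\Lambda_{jT_1}),\qquad \tilde\Lambda=\ell\Lambda_0+J,\qquad \Phi(\tau)=\int e^{-(1-\tau)\tilde\Lambda}\prod_\beta\bigl(1-\tau F(z_\beta)\bigr)\,d\sigma .$$
Thus $|J|\le\xi$, and $\Phi(1)$ is the integral in Lemma 4. Let $\Psi(\alpha,y)$ be the integrand of $\Phi(\tau)$ with the factor $1-\tau F(z_\alpha)$ omitted. Then $|\Psi|\le2$, and $\Psi\ge-\xi$ by (2.6).

On a ray, let $\Psi^{\rm w}(x)$ be the same expression with all sums and products restricted to weak codewords. Put
$$h(x)=1-\exp\Bigl(-(1-\tau)\ell\sum_{\beta\ \text{positive}}g_0(z_\beta(x))\Bigr)\prod_{\beta\ \text{positive},\ \beta\ne\alpha}\bigl(1-\tau\bar F(z_\beta(x))\bigr).$$
The function $h$ is nonincreasing, and $0\le h\le\min(1,\mathcal L\chi)$.

Let $\hat\mu_F$ and $\hat\mu_0$ be $\mu_F$ and $\ell\mu_0$ restricted to $[-T_0,z_*]$ and $I_0$, respectively, and rescaled to mass $\ell\lambda$. This changes them only negligibly. Define the *gain*
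$$\mathcal G=\mathbf E\Bigl[\mathbf 1\{\text{regular}\}\int_0^1\max\{\Psi^{\rm w}(0),0\}\Bigl(\int h\,d\hat\mu_F-\int h\,d\hat\mu_0\Bigr)d\tau\Bigr].$$
It is nonnegative because $z_*<T_0/2$.

**Lemma 5.** *For every admissible $\theta'$ we have $-\xi D\preceq\Delta(\theta')$. With $\mathcal G$ computed for $\theta'=\theta$, we have $\Omega+\mathcal G-\xi D\preceq\Delta(\theta)$.*

*Proof.* Write $J=\ell\sum_jc_j(\psi(\Lambda_{jT_1})-\lambda)$. Lemma 1(c) gives
$$\Bigl|\int J\,d\sigma\Bigr|\le\xi\Omega,\qquad\int|e^{-\Lambda_0}-e^{-\lambda}|\,|J|\,d\sigma\le\xi\Omega .$$
By Jensen's inequality, $\Phi(0)\ge e^{-\ell\lambda}-\xi\Omega$. When $\ell=1$, the inequality $e^{-J}\ge1-J$ gives the stronger bound $\Phi(0)\ge e^{-\lambda}+\Omega-\xi\Omega$. By Lemma 4, it now suffices to prove
$$\mathcal G-\xi D\preceq\Phi(1)-\Phi(0). \tag{2.7}$$

Differentiate $\Phi$. In the prefactor $\tilde\Lambda$, replacing $\psi(\Lambda_{jT_1})$ by $\Lambda_{jT_1}$ costs $\xi\Omega$. The value $F(z_\alpha)$ is negligible when $z_\alpha$ lies in one of the windows. Therefore
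$$\Phi'(\tau)=\mathbf E\int\Psi\,d\nu+O(\xi\Omega)+O(n^{-K}).$$

*Regular rays.* By (2.5) and Lemma 1(b), $|(\Psi^{\rm w})^{(k)}|\le C_k(r/\eta_1)^k$. Here the exponential factor and $\psi$ are handled using the boundedness of $t^ke^{-t}$ and $t^k\psi^{(k)}(t)$. Since $rT_1/\eta_1=n^{-2\delta}$, Taylor's formula shows that $\int\Psi^{\rm w}d\nu$ is negligible. Also $\Psi^{\rm w}(x)=\max\{\Psi^{\rm w}(0),0\}+O(\xi)$ for $|x|\le2T_0$.

Stray codewords have a negligible effect. Positive codewords change $J$ by $O(\xi\chi)$. Together with (2.6), this gives
$$\Psi=\Psi^{\rm w}(1-h)+O(\xi\chi)+O(n^{-K})\qquad(|x|\le2mT_1).$$
Integrate against $\nu$. Its part $\ell\sum_jc_j\mu_{jT_1}$ has total variation at most $\xi\lambda$. We obtain
$$\int\Psi\,d\nu=\max\{\Psi^{\rm w}(0),0\}\Bigl(\int h\,d\hat\mu_F-\int h\,d\hat\mu_0\Bigr)+\text{error}.$$
The expected absolute error is $\preceq\xi D$, by (2.4) and $\hat\mu_F\le C\mu_{\mathbf 1\{z\le z_*\}}$.

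*Exceptional rays.* Since $\Psi\ge-\xi$,
$$\int\Psi\,d\nu\ge-\int|\Psi|\,d\mu_F-\xi\lambda .$$
The last term costs $\xi\Omega$ by Lemma 2. The first term has negligible expectation over light exceptional rays, by the same lemma. Over rays that are not light, its expectation integrated in $\tau$ is at most a negligible term plus
$$\int_{\{\Lambda_{T_2}>n^K\}}\int_0^1\sum_\alpha F(z_\alpha)\,|\Psi(\alpha,y)|\,d\tau\,d\sigma .$$
With $t=\sum_\alpha F(z_\alpha)$, the inner integral is at most $C\int_0^1te^{-\tau t/2}d\tau\le2C$. The outer set has measure at most $An^{-K}$. So this contribution is negligible as well, and (2.7) follows. ∎

### F. The gain controls the defect

In this subsection $\mathcal G$ is the gain for $\theta'=\theta$.

**Lemma 6.** *$D\preceq\mathcal Ln^{3\delta/10}(\mathcal G+\Omega)$.*

*Proof.* Let $L=n^{\delta/10}$, $N_t(y)=\#\{\beta:z_\beta(y)\le t\}$, and
$$\pi(t)=[P_t\ge1]_{\le t},\qquad\pi^*=\pi(z_*+k+2),$$
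where $k=\lceil20K/\delta\rceil$.

*Step 1: many codewords at small depth.* Let $2\le t\le z_*+k+2$ and $L/2\le L'\le L$. Suppose that $N_t>L'$ and $P_t=0$ at a point $x\in[-T_0,t]$ of a regular ray. The codewords other than $\alpha$ counted by $N_t$ are then weak. They have depth at most $t+1$ throughout $I_0$. By (2.1) and Lemma 2,
$$L'\sigma\{N_t>L'\}\le[N_t>L']_{\le t}\preceq\pi(t)+\mathcal L\bigl(\sigma\{N_{t+1}>L'-1\}+\Omega\bigr).$$
Iterate $k$ times. Since $(\mathcal L/L)^k$ is negligible,
$$\sigma\{N_2>L\}\preceq\frac{\mathcal L}{L}(\pi^*+\Omega),\qquad[N_{z_*}>L]_{\le z_*}\preceq\mathcal L(\pi^*+\Omega). \tag{2.8}$$

*Step 2: changing the radius.* Fix $\alpha$ and put $t=z_*+k+2$. Consider the points $y$ with $z_\alpha\le t$ and $P_t\ge1$.

If $P_{-2}=0$, move $y$ through an angle $Ct/n$ toward the nearest partner of $\alpha$ other than $\alpha$ itself. That partner remains the nearest, so the map is injective outside a null set. In polar coordinates about the partner, its Jacobian is at least $e^{-Ct}\ge1/\mathcal L$. After the move, $P_{-2}\ge1$ and $z_\alpha\le Ct$.

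Hence $\pi^*\le\mathcal L\,[P_{-2}\ge1]_{\le Ct}$. Moving $\alpha$ to depth in $[-2,-1]$ by (M), we get
$$\pi^*\preceq\mathcal L\bigl(\pi(-1)+\Omega\bigr). \tag{2.9}$$

*Step 3: extracting the gain.* We have
$$\int h\,d\hat\mu_F-\int h\,d\hat\mu_0=\frac1\lambda\iint\bigl(h(x)-h(x')\bigr)\,\hat\mu_F(dx)\,\hat\mu_0(dx'),$$
and the integrand is nonnegative. Keep only $\tau\in[\frac1{4L},\frac1{2L}]$ and points $x'$ at which $\Lambda_0\le2A$ and $N_2\le L$. By (2.1) and Lemma 2, the discarded pairs of a ray and a point $x'$ have mass $\preceq Cv$, where
$$v=\Omega+\sigma\{N_2>L\}.$$

For the retained pairs, $\Psi^{\rm w}(0)\ge c$ and $1-h(x')\ge c$. The ratio $(1-h(x))/(1-h(x'))$ is a product of factors that are each at most one.

Its exponential factor gives, up to a negligible term,
$$h(x)-h(x')\ge c\bigl(\min\{1,S_0(x)\}-\min\{1,S_0(x')\}\bigr).$$
Together with Lemma 3, this yields
$$[\min(1,S_0)]_F\preceq C(L^2\mathcal G+v). \tag{2.10}$$

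Next suppose that $P_{-1}\ge1$ at $x$ and $P_1=0$ at $x'$. Then one factor of the ratio is at most $1-\tau/2$, so $h(x)-h(x')\ge c/L$. This yields
$$\pi(-1)\preceq C\bigl(L^2\mathcal G+v+[P_1\ge1]_0\bigr).$$

The partner relation is symmetric. Exchanging the two partners on the set $\{\Lambda_0\le2A\}$ and then using (M), we find
$$[P_1\ge1]_0\le C\Omega+2A\,[\min(1,S_0)]_{\le1}\preceq C\Omega+C\,[\min(1,S_0)]_F .$$
With (2.10), it follows that $\pi(-1)\preceq C(L^2\mathcal G+v)$. Now (2.8) and (2.9) give
$$\pi^*\preceq\mathcal L\bigl(L^2\mathcal G+\Omega+\pi^*/L\bigr).$$
The last term can be absorbed into the left side, so
$$\pi^*\preceq\mathcal LL^2(\mathcal G+\Omega). \tag{2.11}$$

*Step 4: the defect.* Let $s=jT_1$ with $0\le j\le m$. Exchanging partners on the set $\{N_{z_*}\le L\}$ gives
$$[\min(1,S_s)]_{\le z_*}\preceq[N_{z_*}>L]_{\le z_*}+L\,[P_{z_*}\ge1]_s .$$
By (M) and Lemma 2, $[P_{z_*}\ge1]_s\preceq C(\pi^*+\Omega)$. Hence (2.8) gives $D\preceq\mathcal LL(\pi^*+\Omega)$, and (2.11) completes the proof. ∎

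*Proof of Theorem 1.* Lemmas 5 and 6 give $n^{-\delta/2}D\preceq\Delta(\theta)$ for large $n$. Lemma 5 also gives $-\xi D\preceq\Delta(\theta')$. Since $D\ge0$ and $\xi n^{\delta/2}\le n^{-1/100}$ for large $n$, part (b) follows on increasing $K$. This completes the proof of Theorem 1. ∎

## III. NEP Application to Fixed Rate Channel Coding

The capacity, dispersion and critical rate of the channel are
$$C_P=\tfrac12\ln(1+P),\qquad V_P=\frac{P(P+2)}{2(1+P)^2},\qquad R_{\rm cr}=\tfrac12\ln\Bigl(\tfrac12+\tfrac P4+\tfrac12\sqrt{1+\tfrac{P^2}4}\Bigr).$$
Let $\Theta$ be the angle between the transmitted codeword and the channel output. Its distribution does not depend on the codeword, and
$$\epsilon_{\rm rc}(n,M)=\mathbf E\bigl[1-(1-a(\Theta))^{M-1}\bigr]. \tag{3.1}$$

**Theorem 2.** *Fix $P>0$, $R_{\rm cr}<R_1<R_2<\infty$ and $K>0$. For all sufficiently large $n$ and all $M$ with $R_1\le\frac1n\ln M\le R_2$, the following hold for equal-energy codes.*

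*(a) $0\le\epsilon_{\rm rc}(n,M)-\epsilon^*(n,M)\le n^{-K}\min\{\epsilon_{\rm rc}(n,M),\,1-\epsilon_{\rm rc}(n,M)\}$.*

*(b) $\epsilon^*(n,M)\ge\epsilon_{\rm rc}\bigl(n,\lfloor(1-n^{-K})M\rfloor\bigr)$.*

*In particular, $\ln M^*(n,\epsilon_n)=\ln M_{\rm rc}(n,\epsilon_n)+O(n^{-K})$ for every sequence $\epsilon_n$ such that $\frac1n\ln M^*(n,\epsilon_n)$ stays in $[R_1,R_2]$.*

*Proof of Theorem 2.* The left inequality in (a) holds because some code is at least as good as the ensemble average. For the converse, constants may now depend on $P,R_1,R_2,K$. Regard $a,\lambda,U,\Delta$ as functions of $u=\cos\theta$.

When $\sqrt{nP}\,\alpha$ is sent, the direction $y$ of the output has density $f(\langle\alpha,y\rangle)$ with respect to $\sigma$. Here
$$f(u)=\mathbf E\exp\bigl(\sqrt{nP}\,\|Z\|\,u-nP/2\bigr),$$
and $Z$ is standard Gaussian in $\mathbb R^n$. Both $f$ and $f'$ are positive and increasing. Maximum likelihood decoding chooses the nearest codeword in angle, so it succeeds with probability $M^{-1}\int\max_\alpha f(\langle\alpha,y\rangle)\,d\sigma$. Integration by parts gives
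$$1-P_e(\mathcal C)=\frac{f(-1)}M+\frac1M\int_{-1}^1f'(1-U)\,du, \tag{3.2}$$
$$P_e(\mathcal C)=\Bigl(1-\frac1M\Bigr)f(-1)+\frac1M\int_{-1}^1f'(U-1+\lambda)\,du. \tag{3.3}$$
For the random ensemble, $U$ is replaced by $(1-a)^M\le e^{-\lambda}$. Hence every code satisfies
$$P_e(\mathcal C)-\epsilon_{\rm rc}\ge\frac1M\int_{-1}^1f'\Delta\,du. \tag{3.4}$$

We next estimate the weight $f'$. The law of $\|Z\|$ tilted by $\|Z\|e^{\sqrt{nP}\|Z\|u}$ is strongly log-concave, with mode $\sqrt n\,G(u)$, where
$$G(u)=\tfrac12\bigl(\sqrt P\,u+\sqrt{Pu^2+4}\bigr).$$
Its mean is within $O(1)$ of its mode. Therefore, uniformly on $[-1,1]$,
$$(\ln f')'(u)=n\bigl(\sqrt P\,G(u)+o(1)\bigr),$$
and similarly $f'/f\asymp n$.

Log-concavity gives $-(\ln\lambda)'(u)\ge(n-3)u/(1-u^2)$ on $(0,1)$. This derivative is of order $n$ on compact subintervals. The function
$$s(u)=\sqrt P\,G(u)\,\frac{1-u^2}u$$
is strictly decreasing on $(0,1)$. It equals $2$ when $-\frac12\ln(1-u^2)=R_{\rm cr}$.

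Define $u_*$ by $\lambda(u_*)=1$, and put $w_*=f'(u_*)/(nM)$. Since $-\frac12\ln(1-u_*^2)=\frac1n\ln M+o(1)$, the point $u_*$ stays in a compact subinterval of $(0,1)$. There is also a constant $b>0$ with $s(u_*)\le2-2b$. The derivative estimates give
$$f'(u)\le f'(u_*)\,\lambda(u)^{b-2}\qquad(u\ge u_*). \tag{3.5}$$

Put $t=n^{-K/b}$. Apply Theorem 1 with $A=3$ and exponent $K'=K+2K/b+1$, and split (3.4) into four ranges.

1. *$\lambda<t$.* The union bound gives $\Delta\ge-\lambda^2/2$. By (3.5), this range contributes at least $-Cw_*t^b$.
2. *$t\le\lambda\le1$.* Theorem 1(a) and (3.5) give a contribution of at least $-Cw_*t^{-2}n^{-K'}$.
3. *$1\le\lambda\le\ln^2n$.* Let $\Delta_0\ge-n^{-K'}$ be the minimum of $\Delta$ over $1\le\lambda\le e$, and put $\Delta_0^+=\max(\Delta_0,0)$. On that interval the measure $f'du/M$ has mass of order $w_*$. On the rest of the range its mass is at most $Cw_*\ln\ln n$, and Theorem 1(b) applies. The contribution is at least
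$$cw_*\Delta_0^+-Cw_*\ln\ln n\,\bigl(n^{-1/100}\Delta_0^++n^{-K'}\bigr)\ge-w_*n^{-K}.$$
4. *$\lambda>\ln^2n$.* Since $\Delta\ge-e^{-\lambda}$ and $f'$ is increasing, the contribution is at least $-2nw_*e^{-\ln^2n}$.

We conclude that, for every $K$,
$$\epsilon^*(n,M)\ge\epsilon_{\rm rc}(n,M)-Cw_*n^{-K}. \tag{3.6}$$

All terms in (3.2) and (3.3) are nonnegative. Keeping only the range $1\le\lambda\le e$ for the random ensemble shows that $\min(\epsilon_{\rm rc},1-\epsilon_{\rm rc})\ge cw_*$. This proves (a), after increasing $K$.

Finally, $\Pr\{1\le Ma(\Theta)\le e\}\asymp f(u_*)/M\asymp w_*$. By (3.1), replacing $M$ by $\lfloor(1-n^{-K})M\rfloor$ lowers $\epsilon_{\rm rc}$ by at least $cw_*n^{-K}$. Using (3.6) with $K+1$ proves (b). The last assertion follows by taking $M=M^*(n,\epsilon_n)$. This completes the proof of Theorem 2. ∎

For constant error probability, Theorem 2 yields the full Taylor-type expansion. Let $\imath_n=-\ln a(\Theta)$ be the information density of the transmitted codeword. Shannon's cone-packing bound [3] is the number $M_{\rm cone}(n,\epsilon)$ whose logarithm is the $\epsilon$-quantile of $\imath_n$. Write $Q$ for the standard Gaussian tail function.

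**Theorem 3.** *Fix $P>0$ and $0<\epsilon<1$, and consider equal-energy codes.*

*(a) Let $\mathsf E$ be a unit exponential variable independent of $\imath_n$. For every $K$, $\ln M^*(n,\epsilon)$ equals the $\epsilon$-quantile of $\imath_n+\ln\mathsf E$ up to $O(n^{-K})$.*

*(b) There are coefficients $a_j(P,\epsilon)$ such that, for every $k\ge0$,*
$$\ln M^*(n,\epsilon)=nC_P-\sqrt{nV_P}\,Q^{-1}(\epsilon)+\tfrac12\ln n+\sum_{j=0}^{k}a_j\,n^{-j/2}+O\bigl(n^{-(k+1)/2}\bigr).$$

*(c) In particular,*
$$\ln M^*(n,\epsilon)=\ln M_{\rm cone}(n,\epsilon)-\gamma_E-\frac{\pi^2\,Q^{-1}(\epsilon)}{12\sqrt{nV_P}}+O\Bigl(\frac1n\Bigr).$$

*Proof of Theorem 3.* By the coding theorem and its strong converse, the rate of $M^*(n,\epsilon)$ tends to $C_P>R_{\rm cr}$. Theorem 2 therefore lets us replace $M^*$ by $M_{\rm rc}$. From (3.1),
$$\epsilon_{\rm rc}(n,M)=\mathbf E\bigl[1-e^{-Ma(\Theta)}\bigr]+O(1/M)=\Pr\{\imath_n+\ln\mathsf E\le\ln M\}+O(1/M). \tag{3.7}$$

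The density of $\imath_n$ at $-\ln a(u)$ is $f(u)a(u)$. Laplace's method expands both factors to any order in $1/n$, uniformly near $u_P=\sqrt{P/(1+P)}$. The probability that $\cos\Theta$ lies outside a fixed neighborhood of $u_P$ is exponentially small.

The leading exponent of $fa$ has derivative $\frac u{1-u^2}(s(u)-1)$. This vanishes at $u_P$, where $s'<0$, so the maximum is nondegenerate. Moreover
$$-\tfrac12\ln(1-u_P^2)=C_P,\qquad\frac{u_P}{(1-u_P^2)\,|s'(u_P)|}=V_P .$$
Expanding about $u_P$ gives an Edgeworth expansion to any order for $(\imath_n-nC_P-\frac12\ln n)/\sqrt{nV_P}$. That is, its distribution function equals the Gaussian one plus the Gaussian density times a series in $n^{-1/2}$ with polynomial coefficients, with a uniform remainder.

The variable $\ln\mathsf E$ has moments of all orders. Convolution with $\ln\mathsf E/\sqrt{nV_P}$ therefore preserves this form, by Taylor's formula. Inverting the expansion at level $\epsilon$ in (3.7) proves (a) and (b).

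For (c), let $H$ be a sufficiently accurate Edgeworth approximation to the distribution function of $\imath_n$, and let $t_0=\ln M_{\rm cone}$. Then $H'(t_0)\asymp n^{-1/2}$ and $H'''=O(n^{-3/2})$, while
$$\frac{H''(t_0)}{H'(t_0)}=\frac{Q^{-1}(\epsilon)}{\sqrt{nV_P}}+O\Bigl(\frac1n\Bigr).$$
The variable $\ln\mathsf E$ has mean $-\gamma_E$ and variance $\pi^2/6$. Write the quantile in (a) as $t_0-\gamma_E+d$. Expanding $\mathbf EH(t_0+d-\ln\mathsf E-\gamma_E)=\epsilon$ gives
$$d=-\frac{\pi^2}{12}\,\frac{H''(t_0)}{H'(t_0)}+O\Bigl(\frac1n\Bigr).$$
This completes the proof of Theorem 3. ∎

**Remark 2.** The constant term of $\ln M_{\rm cone}$ is computed in [6]. By Theorem 3(c), the optimal constant for equal-energy codes is that value minus $\gamma_E$. The loss of $\gamma_E$ nats found for random codes in [8] is therefore unavoidable.

**Remark 3.** The bounds hold for each fixed $K$ once $n$ is large enough, and the threshold has not been made explicit. The proof uses caps of one common radius, so it does not cover codes with unequal energies. It also uses continuous motion of the output along rays, so it does not apply to discrete channels. No claim is made at or below the critical rate.

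## References

[1] E.-H. Yang and J. Meng, "Non-asymptotic equipartition properties for independent and identically distributed sources," arXiv:1204.3661, 2012.

[2] E.-H. Yang and J. Meng, "Jar decoding: Non-asymptotic converse coding theorems, Taylor-type expansion, and optimality," arXiv:1204.3658, 2012.

[3] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, pp. 611–656, 1959.

[4] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inform. Theory*, vol. 56, pp. 2307–2359, 2010.

[5] V. Y. F. Tan and M. Tomamichel, "The third-order term in the normal approximation for the AWGN channel," *IEEE Trans. Inform. Theory*, vol. 61, pp. 2430–2438, 2015.

[6] R. C. Yavas, V. Kostina, and M. Effros, "Third-order analysis of channel coding in the small-to-moderate deviations regime," arXiv:2203.01418, 2022.

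[7] P. Moulin, "The log-volume of optimal codes for memoryless channels, asymptotically within a few nats," arXiv:1311.0181, 2013.

[8] G. Taricco, "Narrowing the fourth-order gap for the Gaussian channel under a maximal-power constraint," arXiv:2612.29212, 2026.

[9] P. Erdős, L. Few, and C. A. Rogers, "The amount of overlapping in partial coverings of space by equal spheres," *Mathematika*, vol. 11, pp. 171–184, 1964.

[10] S. Hoehner and G. Kur, "On the optimality of random partial sphere coverings in high dimensions," arXiv:2501.10607, version of August 2026.

[11] A. D. Barbour, L. Holst, and S. Janson, *Poisson Approximation*. Oxford University Press, 1992.

[12] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, pp. 463–501, 1962.
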